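\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Gam}{\mathsf{G}}

\title{The Origin of Late Tumor Recurrence\\ under Finite Carrying Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study late recurrence in the density-dependent tumor model of Leder, Wang and Zhang. Treatment begins with $n$ sensitive cells, which decline at rate $|\lambda_0|$ and produce resistant mutants at rate $n^{-\alpha}$, and $n^\beta$ resistant cells, which grow at rate $\lambda_1$ in the absence of crowding. We assume that resistant cells have a positive death rate and that $\alpha+\beta>1$, the regime in which pre-existing resistance drives a typical recurrence. We condition on the rare event that the tumor recurs, but only after a time $t_n=O(\log n)$ that exceeds the typical recurrence time by a diverging amount. If $|\lambda_0|\ge\lambda_1$, the pre-existing clone still makes up almost all of the resistant population. If $|\lambda_0|<\lambda_1$, clones acquired during treatment replace it at an explicit critical time, within a window of bounded width. Beyond a second explicit time, the recurrence has a single founder. We obtain a limit law for the clonal composition when there are boundedly many founders, and a law of large numbers otherwise. The proofs compare ratios of generating functions with those of a branching process. This comparison holds for every $\beta<1$, although for logistic competition and $\beta>1/2$ the same branching process underestimates the probability of cure by a factor of at least $\exp(cn^{2\beta-1})$.
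\end{abstract}

\section{Introduction}

The cells that cause a relapse may have been resistant before treatment began, or they may have become resistant during it. There is evidence that the timing of relapse is related to this distinction. In lung cancer cell cultures exposed to an EGFR inhibitor, Hata et al.\ \cite{hata} traced early resistant colonies to pre-existing mutants, and late ones to drug-tolerant cells that acquired resistance under treatment. Li et al.\ \cite{li} reported a related pattern in acute lymphoblastic leukemia. Such a pattern is expected when some tumors have no resistant cells at the start. It is less clear what to expect from a tumor that certainly has many.

Leder, Wang and Zhang \cite{LWZ} introduced a model of such a tumor. It starts with $n$ sensitive and $n^\beta$ resistant cells, mutations occur at rate $n^{-\alpha}$ per sensitive cell, and a carrying capacity of order $n$ limits the division of resistant cells. In the regime $\alpha+\beta>1$, they show that recurrence occurs near time $\lambda_1^{-1}(1-\beta)\log n$ and that the pre-existing clone then contains almost all resistant cells. They accordingly identify this clone with the largest observed clone and use it to estimate $\beta$. We ask whether the pre-existing clone is still the cause of recurrence in a patient who relapses much later than predicted.

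Atypical recurrence times have been studied in models without competition. Building on Foo and Leder \cite{FL}, Hanagal, Leder and Wang \cite{HLW} computed large deviation rates for recurrence that is early by a fixed amount, allowing for pre-existing resistance. Leder and Wang \cite{LW} studied clonal diversity at early recurrence. These are the closest works to ours. Tenkorang and Nkansah \cite{TN} obtained tail asymptotics for late relapse caused by independent lesions with random, nearly critical growth rates. In a branching process with fixed rates, late growth corresponds to a small value of the martingale limit. Small values were studied by Dubuc \cite{dubuc} and by M\"orters and Ortgiese \cite{MO}, and in the presence of immigration by Chu, Li and Ren \cite{CLR}. From that literature we take the picture of a population that stays small for a long time and then grows normally.

Competition prevents a direct use of these results. Approximations of density-dependent processes by branching processes, such as that of Bansaye, Erny and M\'el\'eard \cite{BEM}, describe typical paths, whereas the late recurrences considered here have probability $\exp(-\Theta(n^\beta))$. At this scale the branching approximation can be wrong by an unbounded factor (Proposition~\ref{prop:fail}). A large deviation principle at speed $n^\beta$ would not answer the question either, since all these late recurrences have the same exponential rate as cure.

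We show that the answer depends on $\rho=|\lambda_0|/\lambda_1$. Suppose that $\alpha+\beta>1$ and that resistant cells can die, and condition on recurrence after a time $t_n=O(\log n)$ whose delay tends to infinity. If $\rho\ge1$, the pre-existing clone remains dominant. If $\rho<1$, its share drops from one to zero as $t_n$ passes
\begin{equation}\label{eq:tstar}
t_n^*=\frac{1-\beta+\sigma+\min\{\sigma,\beta\}}{\lambda_1}\log n,
\qquad\text{where }\ \sigma=\frac{\alpha+\beta-1}{1-\rho}.
\end{equation}
We also describe the transition window, the number of founders, and the odds of late recurrence against cure.

The main tool is a uniform estimate of how one additional cell changes a generating function of the interacting system. It shows that, after an exponential change of measure, all per-cell rates are close to those of a branching process. The coupling used for an additional resistant cell is in the spirit of the ordered competition of Le, Pardoux and Wakolbinger \cite{LPW}.

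The paper is organized as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:results} introduces the deterministic scales, describes the process after the change of measure, and states the main theorems. Section~\ref{sec:logistic} treats logistic competition. The proofs are in the appendices.

\section{Model}\label{sec:model}

Let $Z_0(t)$ and $Z_1(t)$ count the sensitive and the resistant cells, and write $Z=(Z_0,Z_1)$. Fix $\alpha,\beta\in(0,1)$ and $k>1$, and put
\[
Z_0(0)=n,\qquad Z_1(0)=N=\lfloor n^\beta\rfloor,\qquad \mu=n^{-\alpha},\qquad K=kn.
\]
A sensitive cell divides at rate $r_0$ and dies at rate $d_0$, where $\lambda_0=r_0-d_0<0$. At rate $\mu$ it also produces a resistant cell, an event that leaves $Z_0$ unchanged. A resistant cell divides at rate $\Phi((Z_0+Z_1)/K)$ and dies at rate $d_1$. We write $r_1=\Phi(0)$, $\lambda_1=r_1-d_1$ and $\rho=|\lambda_0|/\lambda_1$. The following conditions hold throughout.

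\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(A1)] The function $\Phi:[0,\infty)\to[0,\infty)$ is Lipschitz and non-increasing, $\lambda_1>0$, and $\Phi(x)\ge d_1+\lambda_1(1-x)$ for all $x$.
\item[(A2)] We have $\alpha+\beta>1$ and $d_1>0$.
\end{enumerate}
\end{assumption}

Condition (A1) holds for the birth rates considered in \cite{LWZ}. We do not need their condition $\beta>1+\lambda_1/\lambda_0$.

Each of the $N$ initial resistant cells founds a \emph{pre-existing family}, and each mutation founds an \emph{acquired family}. The pre-existing families together form the pre-existing clone, whose size is $Z_\beta(t)$. The \emph{share} of a group of resistant cells is its size divided by $Z_1$. The recurrence time is
\[
\gamma_n=\inf\{t:Z_1(t)=n\},
\]
and we call the event $\{\gamma_n=\infty\}$ \emph{cure}. Let $J_n$ and $I_n$ be the numbers of pre-existing and of acquired families alive at time $\gamma_n$.

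We consider a sequence $(t_n)$ that is \emph{late}, meaning that
\begin{equation}\label{eq:late}
t_n-\frac{1-\beta}{\lambda_1}\log n\to\infty\qquad\text{and}\qquad t_n=O(\log n).
\end{equation}
Our goal is to describe the tumor conditionally on
\[
E_n=\{t_n<\gamma_n<\infty\}.
\]
Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\section{Theoretical Results}\label{sec:results}

\subsection{Deterministic Scales}

While resistant cells are rare, their birth rate is close to $b(u)=\Phi(e^{\lambda_0u}/k)$. Once sensitive cells are rare, a resistant population of size $xn$ has net growth rate close to $\psi(x)=\Phi(x/k)-d_1$. Set $\Lambda(u)=\int_0^u(b(v)-d_1)\,dv$ and
\[
D_0=\int_0^\infty(r_1-b(u))\,du,\qquad
D_1=\int_0^1\frac{\lambda_1-\psi(x)}{x\psi(x)}\,dx,\qquad
p=\Big(1+d_1\int_0^\infty e^{-\Lambda(u)}du\Big)^{-1}.
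\]
By Assumption~\ref{ass}, $D_0$ and $D_1$ are finite and $0<p<1$. The constants $D_0$ and $D_1$ measure the growth lost to crowding at the start of treatment and during regrowth. The constant $p$ is the survival probability of one cell with birth rate $b$ and death rate $d_1$.

With $w_n=ne^{D_1-\lambda_1t_n}$, the two sources of resistance have weights
\begin{equation}\label{eq:AB}
A_n=\frac{p^2e^{D_0}}{1-p}\,Nw_n,\qquad
B_n=\begin{cases}
\dfrac{\pi}{r_1\sin(\pi\rho)}\Big(\dfrac{\lambda_1}{r_1}\Big)^{\rho}n\mu\,w_n^{\rho},&\rho<1,\\[8pt]
0,&\rho\ge1.
\end{cases}
\end{equation}
Let $\ell=\ell_n$ be the unique positive solution of
\begin{equation}\label{eq:ell}
\ell=\max\{1,\,L_1+\rho L_2\},\qquad\text{where }\ L_1=A_n/\ell,\quad L_2=B_n/\ell^{\rho},
\end{equation}
and put $L=L_1+L_2$. We also use
\[
\kappa=\frac{1-\beta}{4},\qquad h=n^{-\kappa},\qquad M=\lceil nh\rceil,\qquad
\theta=\frac{\ell}{w_n},\qquad S=\frac1{\lambda_1}\log\frac\theta h .
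\]
Condition \eqref{eq:late} gives $w_n=o(N)$. Since $\ell\ge\sqrt{A_n}$, it follows that $\theta\to\infty$. The quantities $L_1$ and $L_2$ are constant multiples of $N/\theta$ and $n\mu\theta^{-\rho}$. Therefore
\begin{equation}\label{eq:scales}
\ell=o(n^\beta),\qquad n^{-C}\le L\le C\ell,\qquad S=\Theta(\log n),\qquad
\lambda_1(t_n-S)=\log\frac{nh}{\ell}+D_1.
\end{equation}
Note also that $\mu\le h$, $\ell/h=o(M)$ and $S<t_n$.

\subsection{Asymptotic Behavior of the Tilted System}

We first truncate the interaction. Let $[x]_h$ be the point of $[-C_0h,C_0h]$ nearest to $x$, where $C_0$ is four times the Lipschitz constant of $\Phi$. Under the law $\tP$, the total birth rate of resistant cells at time $u\le S$ in state $z=(z_0,z_1)$ is
\begin{equation}\label{eq:trunc}
b(u)z_1+(z_1\wedge M)\big[\Phi((z_0+z_1)/K)-b(u)\big]_h ,
\end{equation}
shared equally among these cells. All other rates, and all rates after time $S$, are those of the original model. The truncation has no effect while $z_1\le M$ and $|z_0-ne^{\lambda_0u}|\le M$.

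Let $X_u$ be the size at time $S$ of a linear birth--death process with rates $b(\cdot)$ and $d_1$, started from one cell at time $u$. Define
\[
V=hZ_1(S),\qquad H(u,z)=\tE\big[e^{-V}\mid Z(u)=z\big],\qquad q(u)=\EE\, e^{-hX_u}.
\]

\begin{proposition}\label{prop:ratio}
Uniformly in $u\in[0,S]$ and in all states $z$,
\[
\frac{H(u,z+(0,1))}{H(u,z)}=q(u)\big(1+O(h\log n)\big),\qquad
\frac{H(u,z+(1,0))}{H(u,z)}=1+O(h).
\]
\end{proposition}
\begin{proof} See Section~\ref{pf:ratio}. \end{proof}

Put $H_0=H(0,(n,N))$ and define the tilted law by $d\QQ=H_0^{-1}e^{-V}d\tP$. We write $\QQ[X;F]$ for the $\QQ$-expectation of $X1_F$. Let $\Xi_1$ be the point process on $(0,\infty)$ with a point at $hj$ for each pre-existing family of size $j\ge1$ at time $S$, and define $\Xi_2$ in the same way for acquired families. For $f=(f_1,f_2)$, write $\langle\Xi,f\rangle=\sum_i\sum_{x\in\Xi_i}f_i(x)$. Let $Y$ be the number of mutations after time $S$. Finally, set $\rho_1=1$ and $\rho_2=\rho$, and let $\Gam_i$ be the gamma law with shape $\rho_i$ and scale one.

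\begin{proposition}\label{prop:poisson}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed non-decreasing $f_1,f_2:(0,\infty)\to[0,\infty]$,
\[
\log\QQ\big[e^{-\langle\Xi,f\rangle}\big]=\sum_{i=1}^2L_i\int(e^{-f_i}-1)\,d\Gam_i+o(L).
\]
If $f_i(x)\le C+x/2$ for $i=1,2$, the formula also holds with $f$ in place of $-f$.
\item[(b)] For each fixed $y>0$, $\log\QQ[e^{y(Y+\mu Z_0(S))}]=o(L)$.
\item[(c)] For $R>0$, the $\QQ$-expected number of acquired families that are alive at time $S$ and were founded at a time $u$ with $|u-\lambda_1^{-1}\log\theta|>R$ is at most $(Ce^{-cR}+o(1))L$.
\end{enumerate}
\end{proposition}
\begin{proof} See Section~\ref{pf:poisson}. \end{proof}

The next result returns to the original model. Its error term $\varepsilon_n=\exp(-\ell n^{\kappa/2})$ is $o(Le^{-C\ell})$ for every $C$, by \eqref{eq:scales}.

\begin{proposition}\label{prop:transfer}
Fix $\delta\in(0,1]$. Uniformly over events $F\subset\{\gamma_n>t_n\}$,
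\[
\frac{\PP(F)}{H_0}=\QQ\big[e^V;\,F,\ V\le(1+\delta)\ell\big]+O(\varepsilon_n).
\]
For $F=\{\gamma_n=\infty\}$, the bound $(1+\delta)\ell$ may be replaced by $\delta\ell$.
\end{proposition}
\begin{proof} See Section~\ref{pf:transfer}. \end{proof}

\subsection{Clonal Composition at Late Recurrence}

We begin with recurrences that have boundedly many founders. For nonnegative integers $(j,i)\ne(0,0)$, let
\[
\omega_n(j,i)=\frac{A_n^{\,j}B_n^{\,i}}{j!\,i!\,\Gamma(1+j+\rho i)},\qquad
W_n=\sum_{(j,i)\ne(0,0)}\omega_n(j,i).
\]

\begin{theorem}\label{thm:few}
Let $(t_n)$ be late, and suppose that $A_n+B_n$ and $A_n/(A_n+B_n)$ have finite limits. Then
\[
\PP(E_n)\sim W_n\,\PP(\gamma_n=\infty).
\]
Conditionally on $E_n$, the pair $(J_n,I_n)$, the shares at $\gamma_n$ of the families of each kind in decreasing order, and $\gamma_n-t_n$ converge jointly in distribution. The limit is as follows.
\begin{enumerate}
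\item[(a)] The numbers of families equal $(j,i)$ with probability $\lim_n\omega_n(j,i)/W_n$.
\item[(b)] Given $(j,i)$, the shares before ordering have the Dirichlet law with parameter $1$ for each pre-existing family and $\rho$ for each acquired family.
\item[(c)] Given $(j,i)$, the limit of $\gamma_n-t_n$ is independent of the shares and is exponential with rate $j\lambda_1+i|\lambda_0|$.
\end{enumerate}
Moreover, conditionally on $E_n$, every acquired family alive at $\gamma_n$ was founded at time $t_n-\lambda_1^{-1}\log n+O_P(1)$.
\end{theorem}
\begin{proof} See Section~\ref{pf:few}. \end{proof}

When there are many founders, the composition satisfies a law of large numbers.

\begin{theorem}\label{thm:many}
Let $(t_n)$ be late, and suppose that $A_n+B_n\to\infty$. Then
\[
\log\frac{\PP(E_n)}{\PP(\gamma_n=\infty)}\sim 2L_1+(1+\rho)L_2 .
\]
Conditionally on $E_n$, the quantities
\[
\frac{J_n-L_1}{L},\qquad \frac{I_n-L_2}{L},\qquad
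\frac{Z_\beta(\gamma_n)}{n}-\frac{L_1}{L_1+\rho L_2}
\]
and the share of the largest family at $\gamma_n$ all tend to zero in probability.
\end{theorem}
\begin{proof} See Section~\ref{pf:many}. \end{proof}

Every late sequence has a subsequence covered by one of these theorems, so together they answer our question. Recall $t_n^*$ from \eqref{eq:tstar}, and define
\[
t_n^\dagger=\frac{1+\max\{\beta,\,(1-\alpha)/\rho\}}{\lambda_1}\log n .
\]

\begin{theorem}\label{thm:switch}
Let $(t_n)$ be late. Then $\log\PP(E_n)\sim\log\PP(\gamma_n=\infty)\sim n^\beta\log(1-p)$, and the following limits hold in probability conditionally on $E_n$.
\begin{enumerate}
\item[(a)] If $|\lambda_0|\ge\lambda_1$, then $Z_\beta(\gamma_n)/n\to1$.
\item[(b)] If $|\lambda_0|<\lambda_1$, then
\[
\frac{Z_\beta(\gamma_n)}{n}\to
\begin{cases}1&\text{if }t_n-t_n^*\to-\infty,\\ 0&\text{if }t_n-t_n^*\to+\infty.\end{cases}
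\]
\item[(c)] If $t_n-t_n^\dagger\to-\infty$, then $J_n+I_n\to\infty$. If $t_n-t_n^\dagger\to+\infty$, then $J_n+I_n\to1$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{pf:switch}. \end{proof}

The dichotomy reflects two ways of waiting. A resistant family delays its growth by a time $u$ with probability of order $e^{-\lambda_1u}$, while a sensitive lineage survives for that long with probability of order $e^{-|\lambda_0|u}$. If the drug acts slowly, the second way eventually outweighs the initial numerical advantage of pre-existing resistance. The founding time in Theorem~\ref{thm:few} can then lie well beyond $|\lambda_0|^{-1}\log n$, the typical extinction time of the sensitive population.

The transition has two main forms. Take $t_n=t_n^*+y$ with $y$ fixed. If $\sigma<\beta$, Theorem~\ref{thm:many} applies, and both kinds of resistance are present in deterministic proportions. If $\sigma>\beta$, then $A_n+B_n\to0$ and the recurrence has one founder. This founder is pre-existing with probability asymptotic to $A_n/(A_n+B_n/\Gamma(1+\rho))$. The times $t_n^*$ and $t_n^\dagger$ do not depend on the carrying capacity, which enters the limit laws only through $p$, $D_0$ and $D_1$.

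We note two limits of scope. First, $E_n$ is exponentially rare, so these results describe the mechanism of late recurrence in the model and do not account for its clinical frequency. Second, when one kind of family is a vanishing minority in Theorem~\ref{thm:many}, we show only that its count is $o(L)$.

\section{Logistic Competition}\label{sec:logistic}

Let $\Phi(x)=d_1+\lambda_1(1-x)$ on $[0,1]$. Then $D_0=1/(k\rho)$ and $D_1=\log(k/(k-1))$. The first simulations in \cite{LWZ} use $\alpha=0.8$, $\beta=0.5$ and $\lambda_1=|\lambda_0|=0.5$. For these values, typical recurrence occurs near $\log n$ and the pre-existing clone dominates for every late sequence. If we change only $\lambda_0$, to $-0.1$, then $t_n^*=2.5\log n$ and $t_n^\dagger=4\log n$. As the delay increases, recurrence is caused first by many pre-existing families, then by many acquired families, and finally by one acquired family.

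The logistic case also shows why we measure probabilities relative to cure. Let $\PP^\circ$ be the law of the branching process obtained by giving each resistant cell the birth rate $b(u)$ at all times $u$.

\begin{proposition}\label{prop:fail}
For logistic competition and $\beta>1/2$, there is $c>0$ such that
\[
\PP(\gamma_n=\infty)\ge\exp(cn^{2\beta-1})\,\PP^\circ(\gamma_n=\infty).
\]
\end{proposition}
\begin{proof} See Section~\ref{pf:fail}. \end{proof}

Thus competition among resistant cells changes the probability of cure by an unbounded factor. Theorem~\ref{thm:few} shows that no such factor appears in the odds of late recurrence against cure.

\appendix

\section{Proof of Proposition \ref{prop:ratio}}\label{pf:ratio}

We use Kendall's solution of the linear birth--death process \cite{kendall}. Start one cell at time $u$, with bounded time-dependent rates $\mathsf b$ and $\mathsf d$, and let $X$ be the population size at time $S$. Put
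\[
m(u)=\exp\int_u^S(\mathsf b(v)-\mathsf d(v))\,dv,\qquad g(u)=1+\int_u^S\mathsf b(v)m(v)\,dv .
\]
Then $\PP(X>0)=m(u)/g(u)$, and given $X>0$, the variable $X$ is geometric on $\{1,2,\dots\}$ with mean $g(u)$. Hence, whenever the denominators are positive,
\begin{equation}\label{eq:kendall}
\EE[e^{-xX};X>0]=\frac{m(u)/g(u)}{1+(e^x-1)g(u)},\qquad
1-\EE e^{-xX}=\frac{(e^x-1)m(u)}{1+(e^x-1)g(u)} .
\end{equation}
If the rates are multiplied by factors $1+O(\delta)$ with $\delta S\to0$, then $m$ and $g$ change by factors $1+O(\delta S)$, uniformly in $u$. We refer to this property as \emph{stability}.

We write $\xi$ for the sensitive population descended from one sensitive cell. Since $\xi$ is a subcritical birth--death process, $\int_0^\infty\xi$ has mean $1/|\lambda_0|$ and a finite exponential moment.

Let $U(u,z)$ be the sum of \eqref{eq:trunc} and $\mu z_0$. This is the rate at which $Z_1$ increases under $\tP$. The bracket in \eqref{eq:trunc} is $O(h)$ and is $C/n$-Lipschitz in $z$. As $M/n=O(h)$ and $\mu\le h$, we have, in all states,
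\begin{equation}\label{eq:incr}
U(u,z+(0,1))-U(u,z)=b(u)+O(h),\qquad U(u,z+(1,0))-U(u,z)=O(h).
\end{equation}

\subsection*{An additional resistant cell}

Run $Z$ from state $z$ at time $u$. Given its whole path, let $\Delta$ start at $1$, decrease by one at rate $d_1\Delta$, and increase by one at rate
\[
U(v,Z+(0,\Delta))-U(v,Z)=\Delta\,(b(v)+O(h))\ge0 .
\]
Then $Z+(0,\Delta)$ has the law of the process started from $z+(0,1)$, so
\[
H(u,z+(0,1))=\tE\Big[e^{-V}\,\EE\big(e^{-h\Delta(S)}\mid Z\big)\;\Big|\;Z(u)=z\Big].
\]
Given $Z$, the process $\Delta$ lies stochastically between the linear processes with birth rates $b\pm Ch$ and death rate $d_1$. By \eqref{eq:kendall} and stability, the inner expectation is $q(u)+O(hS)$ for every path of $Z$.

Since $b\le r_1$, the function $j\mapsto(d_1/r_1)^j$ of the linear process with rates $b,d_1$ is a submartingale. As $e^{-h}\ge d_1/r_1$, this gives
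\begin{equation}\label{eq:qlow}
q(u)\ge d_1/r_1 .
\end{equation}
The additive error is therefore also a relative error, which proves the first estimate.

\subsection*{An additional sensitive cell}

The sensitive population evolves autonomously. Given its path $\eta$, let $H^\eta(v,j)$ be the conditional expectation of $e^{-V}$ when $Z_1(v)=j$. The preceding coupling also works conditionally on $\eta$, and it gives $0\le H^\eta(v,j+1)\le H^\eta(v,j)$.

An additional sensitive cell at time $u$ changes the path to $\eta+\xi$, where $\xi$ starts at time $u$ and is independent of $\eta$. Fix both paths and run $Z_1$ in the environment $\eta+\xi$. By the backward equation for $H^\eta$, the bounded process $H^\eta(v,Z_1(v))$ has drift
\[
\big(U(v,(\eta+\xi,Z_1))-U(v,(\eta,Z_1))\big)\big(H^\eta(v,Z_1+1)-H^\eta(v,Z_1)\big).
\]
By \eqref{eq:incr}, this is at most $Ch\,\xi(v)H^\eta(v,Z_1)$ in absolute value. The expectation of the process equals $H^\eta(u,z_1)$ at time $u$ and $H^{\eta+\xi}(u,z_1)$ at time $S$. Gronwall's inequality yields
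\[
\exp\Big(-Ch\int_u^S\xi\Big)\le\frac{H^{\eta+\xi}(u,z_1)}{H^\eta(u,z_1)}\le\exp\Big(Ch\int_u^S\xi\Big).
\]
Both bounds have expectation $1+O(h)$. Multiplying by $H^\eta(u,z_1)$ and averaging over the independent paths $\xi$ and $\eta$ proves the second estimate. \qed

\section{Proof of Proposition \ref{prop:poisson}}\label{pf:poisson}

\subsection*{Comparison with branching processes}

The law $\QQ$ is a Doob transform. Before time $S$, the rate of any transition that takes the population counts from $z$ to $z'$ is multiplied by $H(u,z')/H(u,z)$. After time $S$, the original dynamics apply. The per-cell birth rate in \eqref{eq:trunc} is $b(u)+O(h)$. Thus, by Proposition~\ref{prop:ratio}, the per-cell rates of sensitive birth, sensitive death, mutation, resistant birth and resistant death before time $S$ are within factors $1\pm\delta_n$ of
\begin{equation}\label{eq:rates}
r_0,\qquad d_0,\qquad \mu q(u),\qquad b(u)q(u),\qquad d_1/q(u),
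\end{equation}
where $\delta_n=Ch\log n$. These rates are bounded by \eqref{eq:qlow}, and $\delta_nS\to0$.

Define the $+$ system by multiplying the birth and mutation rates in \eqref{eq:rates} by $1+\delta_n$ and the death rates by $1-\delta_n$. Define the $-$ system with the opposite signs. Construct the three systems by thinning common Poisson clocks attached to the cells. Every cell alive in the $-$ system is then alive in the $\QQ$ system, and every cell alive in the latter is alive in the $+$ system, with the same family label. Since the $f_i$ are nonnegative and non-decreasing, it suffices to prove (a) for the two branching systems.

\subsection*{Mean measures}

Let $X_u^\pm$ be the size at time $S$ of a family founded at time $u$ in the $\pm$ system. The linear process with rates $bq$ and $d_1/q$ is the Doob transform of the one with rates $b$ and $d_1$, so its size at time $S$ has law $e^{-hj}\PP(X_u=j)/q(u)$. Its mean given survival is at most $1/(1-e^{-h})$. Hence, for fixed $y<1$, its denominator in \eqref{eq:kendall} at $x=-yh$ is bounded away from zero. By stability, uniformly in $u\le S$,
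\begin{equation}\label{eq:family}
\EE\big[e^{yhX_u^\pm};X_u^\pm>0\big]
=(1+o(1))\,\frac{m(u)/g(u)}{q(u)\,\big(1+(1-y)hg(u)\big)} .
\end{equation}
Here $m$ and $g$ refer to the rates $b$ and $d_1$. Since $D_0<\infty$, both are of order $e^{\lambda_1(S-u)}$, uniformly in $u$. Define measures on $(0,\infty)$ by
\[
\nu_1^\pm(dx)=N\,\PP(hX_0^\pm\in dx),\qquad
\nu_2^\pm(dx)=n\mu\int_0^Se^{\lambda_0u}q(u)\,\PP(hX_u^\pm\in dx)\,du .
\]

At $u=0$ we have $hm(0)\sim\theta e^{-D_0}$ and $g(0)/m(0)=1+d_1\int_0^Se^{-\Lambda}\to1/p$. Since $\theta\to\infty$, equation \eqref{eq:kendall} gives $q(0)\to1-p$. Therefore
\[
\int e^{yx}\nu_1^\pm(dx)\sim\frac{p^2e^{D_0}N}{(1-p)(1-y)\theta}=\frac{L_1}{1-y}.
\]

For $\nu_2^\pm$, substitute $u=\lambda_1^{-1}\log\theta+v$. For fixed $v$, both $u$ and $S-u$ tend to infinity. Thus $m(u)/g(u)\to\lambda_1/r_1$ and $hg(u)\to(r_1/\lambda_1)e^{-\lambda_1v}$. By \eqref{eq:family}, the integrand in $\int e^{yx}\nu_2^\pm(dx)$, as a function of $v$, is at most
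\begin{equation}\label{eq:dom}
Cn\mu\theta^{-\rho}\,\frac{e^{\lambda_0v}}{1+e^{-\lambda_1v}} .
\end{equation}
If $\rho<1$, this is at most $CL_2e^{-c|v|}$, and dominated convergence gives
\[
\int e^{yx}\nu_2^\pm(dx)\sim n\mu\theta^{-\rho}\int_{\mathbb R}
\frac{(\lambda_1/r_1)\,e^{\lambda_0v}}{1+(1-y)(r_1/\lambda_1)e^{-\lambda_1v}}\,dv=\frac{L_2}{(1-y)^\rho}.
\]
The last step uses $\int_0^\infty x^{\rho-1}(1+x)^{-1}dx=\pi/\sin(\pi\rho)$. If $\rho\ge1$, the integral is instead at most $Cn\mu S/\theta$, which is $o(L_1)$ because $\alpha+\beta>1$.

The continuity theorem for Laplace transforms, with uniform integrability supplied by $y=3/4$, now shows that
\begin{equation}\label{eq:mean}
\int F\,d\nu_i^\pm=L_i\int F\,d\Gam_i+o(L)
\end{equation}
for every almost everywhere continuous $F$ with $|F(x)|\le Ce^{x/2}$. Since $\EE Z_0^+(u)\le Cne^{\lambda_0u}$ for $u\le S$, the same bounds with $y=0$ prove (c).

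\subsection*{Laplace functionals}

Let $F_i$ be $e^{-f_i}-1$ or $e^{f_i}-1$, according to the case of (a) under consideration. The pre-existing families are independent of each other and of the rest of the $\pm$ system. Their contribution to the logarithm is
\[
N\log\Big(1+\frac1N\int F_1\,d\nu_1^\pm\Big)=\int F_1\,d\nu_1^\pm+o(L),
\]
because $N^{-1}\int|F_1|\,d\nu_1^\pm=O(1/\theta)$.

Given $Z_0^\pm$, the acquired families form a Poisson process. Their contribution is therefore $n\log\EE\exp\int_0^S\varphi\,\xi^\pm$, where
\[
\varphi(u)=(1\pm\delta_n)\,\mu q(u)\,\EE[F_2(hX_u^\pm);X_u^\pm>0]=O(\mu).
\]
Let $1+a(u)$ be the expectation of $\exp\int_u^S\varphi\,\xi^\pm$ when $\xi^\pm$ starts from one cell at time $u$. The backward equation reads
\[
-a'=\varphi+(\lambda_0^\pm+\varphi+r_0^\pm a)\,a,\qquad a(S)=0,
\]
where $r_0^\pm$ and $\lambda_0^\pm=\lambda_0+O(\delta_n)$ are the sensitive birth and net growth rates of the $\pm$ system. Since $\lambda_0<0$, comparison with the constants $\pm C\mu$ gives $a=O(\mu)$. The coefficient in parentheses is thus $\lambda_0+O(\delta_n)$, and
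\[
a(0)=\int_0^S\varphi(u)e^{\lambda_0u}(1+o(1))\,du
\]
with an error that is uniform in $u$. It follows that $n\log(1+a(0))=\int F_2\,d\nu_2^\pm+o(L)$. Together with \eqref{eq:mean}, this proves (a).

For (b), the conditional expectation of $e^{yY}$ given the history up to time $S$ is
\[
\Big(\EE\exp\Big(\mu(e^y-1)\int_0^\infty\xi\Big)\Big)^{Z_0(S)}\le e^{C\mu Z_0(S)} .
\]
Applying \eqref{eq:kendall} to the subcritical process $\xi^+$ gives
\[
\log\EE\, e^{C\mu Z_0^+(S)}=O(n\mu e^{\lambda_0S})=O(n\mu\theta^{-\rho}h^\rho).
\]
This is $o(L_2)$ if $\rho<1$, and $o(L_1)$ if $\rho\ge1$. \qed

\section{Proof of Proposition \ref{prop:transfer}}\label{pf:transfer}

Let $\Omega_n$ be the event that $|Z_0(u)-ne^{\lambda_0u}|\le M$ for all $u\ge0$, and that there are no times $u<v\le S$ with $Z_1(u)\ge M$ and $Z_1(v)\le M/2$. We use the following form of Bernstein's inequality \cite[Lemma 2.1]{vdG}. If a locally square integrable martingale $\mathcal M$ starts at zero and has jumps bounded by $a$, then
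\begin{equation}\label{eq:bern}
\PP\big(\sup|\mathcal M|> x,\ \langle\mathcal M\rangle_\infty\le v\big)\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).
\end{equation}

\begin{lemma}\label{lem:omega}
We have $H_0\ge\exp(-Cn^\beta)$ and $\PP(\Omega_n^c)+\tP(\Omega_n^c)\le\exp(-cn^{1-2\kappa})$. Consequently $\PP(\Omega_n^c)/H_0$, $\QQ[e^V;\Omega_n^c]$ and $\QQ(\Omega_n^c)$ are all $O(\varepsilon_n)$.
\end{lemma}

\begin{proof}
Adding the initial resistant cells one at a time in Proposition~\ref{prop:ratio} gives
\begin{equation}\label{eq:H0}
H_0=H(0,(n,0))\,(1-p+o(1))^N,\qquad e^{-n\mu/|\lambda_0|}\le H(0,(n,0))\le1 .
\end{equation}
The lower bound is Jensen's inequality for the probability that no mutation occurs. This proves the first claim.

Under either law, $\mathcal M(u)=Z_0(u)-n-\lambda_0\int_0^uZ_0$ is a martingale with unit jumps, and
\[
Z_0(u)-ne^{\lambda_0u}=\mathcal M(u)+\lambda_0\int_0^ue^{\lambda_0(u-v)}\mathcal M(v)\,dv .
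\]
The left side is thus at most $2\sup|\mathcal M|$ in absolute value. The bracket $\langle\mathcal M\rangle_\infty=(r_0+d_0)\int_0^\infty Z_0$ is a sum of $n$ independent, identically distributed variables with an exponential moment. It exceeds $Cn$ with probability at most $e^{-cn}$. By \eqref{eq:bern}, the first condition in $\Omega_n$ fails with probability at most $\exp(-cM^2/n)$.

Until that condition fails, and while $Z_1\le M$, each resistant cell has birth rate at least $d_1+c$ under either law. By the gambler's ruin estimate, an excursion that starts with a jump from $M$ to $M-1$ falls to $M/2$ before returning to $M$, and before that failure, with probability at most $e^{-cM}$. The expected number of such jumps by time $S$ is at most $d_1MS$. This proves the second claim.

The last claim follows from $\QQ(\Omega_n^c)\le\QQ[e^V;\Omega_n^c]=\tP(\Omega_n^c)/H_0$, $\beta=1-4\kappa$ and $\ell=o(n^\beta)$.
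\end{proof}

The next lemma controls regrowth after time $S$. It applies under both $\PP$ and $\QQ$, since these laws have the same dynamics after that time.

\begin{lemma}\label{lem:regrow}
Condition on a history up to time $S$ for which $\gamma_n>S$ and $z=Z_1(S)\ge n^{\kappa/2}$. Outside an event of conditional probability at most $\exp(-cz/\log^3n)$, the following hold on $\Omega_n$. First,
\begin{equation}\label{eq:regrow}
-C\Big(\frac1{\log n}+\frac zn+\frac Yz\Big)\le\gamma_n-t_n-\frac1{\lambda_1}\log\frac\ell V\le\frac2{\log n}.
\end{equation}
Second, the share of each family alive at time $S$ changes by at most $C(1/\log n+Y/z)$ between $S$ and $\gamma_n$. The same bound holds for the pre-existing clone and for the union of all families alive at time $S$.
\end{lemma}

\begin{proof}
Let $T(x)=\int_{x/n}^1(y\psi(y))^{-1}dy$. By the definition of $D_1$ and by \eqref{eq:scales},
\begin{equation}\label{eq:T}
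-Cz/n\le S+T(z)-t_n-\lambda_1^{-1}\log(\ell/V)\le0 ,
\end{equation}
and $T(z)=O(\log n)$. Let $\tau$ be the first time $u\ge S$ at which $Z_1(u)=n$, or $Z_1(u)\le z/2$, or $u=S+T(z)+1$, or $Z_0(u)>ne^{\lambda_0S}+M$. The last possibility does not occur on $\Omega_n$. On $[S,\tau)$ we have $Z_0/n\le n^{-c}$.

The derivative $T'(x)=-1/(x\psi(x/n))$ is $O(1/x)$ and has local Lipschitz constant $O(1/x^2)$. Births and deaths of resistant cells therefore give $-T(Z_1)$ the drift
\[
\frac{\psi((Z_0+Z_1)/n)}{\psi(Z_1/n)}+O(1/Z_1)=1+O(n^{-c}).
\]
It follows that, for $S\le u\le\tau$,
\begin{equation}\label{eq:dynkin}
T(z)-T(Z_1(u))=u-S+\mathcal M(u)+R(u)+o(1/\log n).
\end{equation}
Here $R$ collects the mutation jumps, so $0\le R\le CY/z$. The martingale $\mathcal M$ has jumps at most $C/z$ and bracket at most $C(\log n)/z$.

Next consider a fixed union of families, containing $x$ of the $Z_1$ resistant cells. Its expected share after a birth or a death is $(x\pm x/Z_1)/(Z_1\pm1)=x/Z_1$. A mutation changes its share by at most $1/Z_1$. Up to time $\tau$, the change in share is thus a martingale with the same bounds as $\mathcal M$, plus a term of size at most $CY/z$.

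There are at most $z+3$ martingales to consider. By \eqref{eq:bern}, all of them stay within $1/\log n$ of zero outside an event of the stated probability. In that case \eqref{eq:dynkin} excludes $Z_1(\tau)\le z/2$, because $T(z/2)-T(z)\ge\lambda_1^{-1}\log2$. It also excludes $\tau=S+T(z)+1$, because $T(Z_1(\tau))\ge0$. Hence $\tau=\gamma_n$ on $\Omega_n$. This gives the claim about shares, and \eqref{eq:regrow} follows from \eqref{eq:T} and \eqref{eq:dynkin}.
\end{proof}

We now prove the proposition. On $\Omega_n\cap\{Z_1(S)\le M/2\}$, the resistant population stays below $M$ throughout $[0,S]$. On this event, therefore, $\gamma_n>S$, the truncation has no effect, and $\PP$ and $\tP$ agree. Since $2\ell/h\le M/2$,
\[
\PP\big(F,\ \Omega_n,\ V\le(1+\delta)\ell\big)=H_0\,\QQ\big[e^V;\,F,\ \Omega_n,\ V\le(1+\delta)\ell\big].
\]
By Lemma~\ref{lem:omega}, removing $\Omega_n$ changes each side by $O(H_0\varepsilon_n)$.

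It remains to bound the probability of $F\cap\Omega_n\cap\{V>(1+\delta)\ell\}$. On this event the upper bound in \eqref{eq:regrow} fails. We split according to whether $Z_1(S)\le M/2$, and use that $\PP$ and $\tP$ agree on histories where the truncation has no effect. By Lemma~\ref{lem:regrow}, the probability is at most
\[
H_0\,\QQ\Big[\exp\Big(V-\frac{cV}{h\log^3n}\Big);\,V>\ell\Big]+\exp\Big(-\frac{cM}{\log^3n}\Big)=O(H_0\varepsilon_n).
\]
If $\gamma_n=\infty$, the upper bound in \eqref{eq:regrow} fails for every $V>\delta\ell$, and the same calculation proves the last assertion. \qed

\section{Proof of Theorem \ref{thm:few}}\label{pf:few}

Under the hypotheses, $\ell$, $L$ and $L_1/L$ have finite limits. Let $\Pi$ be the law of two independent Poisson processes with intensities $L_1\Gam_1$ and $L_2\Gam_2$. Under $\Pi$, we also write $V$ for the sum of all points. Apply Proposition~\ref{prop:poisson}(a) to a general $f$ and to $f\equiv\infty$, and subtract. This gives $\QQ(V=0)=e^{-L}+o(L)$ and
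\[
\QQ\big[e^{-\langle\Xi,f\rangle};V>0\big]=\Pi\big[e^{-\langle\Xi,f\rangle};V>0\big]+o(L).
\]
Note that $\Pi(V>0)=1-e^{-L}$ is of order $L$. Non-decreasing step functions give the joint Laplace transforms of the counts $\Xi_i((x,\infty))$ for $x\ge0$, and these counts determine the numbers of points and their ordered positions. Hence the two ordered lists of points have the same weak limit under $\QQ(\cdot\mid V>0)$ as under $\Pi(\cdot\mid V>0)$. In this limit there are finitely many points, all positive, and $V$ has a density.

Proposition~\ref{prop:poisson}(b) and Lemma~\ref{lem:omega} give $\QQ(Y\ge1)+\QQ(\Omega_n^c)=o(L)$. On $\Omega_n\cap\{V=0,Y=0\}$, the tumor is cured. Conditionally on $V>0$, Lemma~\ref{lem:regrow} shows that, with probability tending to one,
\[
\gamma_n-t_n=\lambda_1^{-1}\log(\ell/V)+o(1),
\]
and a family with a point at $x$ has share $x/V+o(1)$ at time $\gamma_n$. In particular, with conditional probability tending to one, no family is gained or lost between $S$ and $\gamma_n$.

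Now apply Proposition~\ref{prop:transfer} with $\delta=1$. The weight $e^V1_{\{V\le2\ell\}}$ is bounded, so
\[
\PP(\gamma_n=\infty)/H_0=e^{-L}+o(L).
\]
In the same way, let $\Psi$ be a bounded continuous function of the variables in the theorem. Then
\[
\EE[\Psi;E_n]/H_0=\Pi\big[e^V\Psi;\,0<V<\ell\big]+o(L),
\]
where on the right the shares are the ratios $x/V$, and $\gamma_n-t_n$ is replaced by $\lambda_1^{-1}\log(\ell/V)$.

Under $\Pi$, given $j$ points of the first kind and $i$ of the second, $V$ is gamma with shape $j+\rho i$. It is independent of the shares, which have the Dirichlet law in (b). For $y\ge0$,
\begin{align*}
\Pi\big[e^V;\ (j,i)\text{ points},\ V<\ell e^{-\lambda_1y}\big]
&=e^{-L}\frac{L_1^jL_2^i}{j!\,i!}\int_0^{\ell e^{-\lambda_1y}}\frac{v^{j+\rho i-1}}{\Gamma(j+\rho i)}\,dv\\
&=e^{-L}\,\omega_n(j,i)\,e^{-(j\lambda_1+i|\lambda_0|)y}.
\end{align*}
Since $W_n$ is of order $L$, this proves the formula for $\PP(E_n)$ and (a)--(c).

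Finally, $\lambda_1^{-1}\log\theta=t_n-\lambda_1^{-1}\log n+O(1)$. By Propositions~\ref{prop:poisson}(c) and~\ref{prop:transfer}, the probability given $E_n$ that an acquired family alive at $\gamma_n$ was founded more than $R$ away from $\lambda_1^{-1}\log\theta$ is at most $Ce^{-cR}+o(1)$. \qed

\section{Proof of Theorem \ref{thm:many}}\label{pf:many}

Here $\ell=L_1+\rho L_2\to\infty$, and $L$ is of order $\ell$. Proposition~\ref{prop:poisson}(a) gives
\begin{equation}\label{eq:mgf}
\log\QQ[e^{yV}]=\sum_iL_i\big((1-y)^{-\rho_i}-1\big)+o(\ell)\qquad\text{for fixed }y\le1/2 .
\end{equation}
By Proposition~\ref{prop:poisson}(b) and Markov's inequality,
\begin{equation}\label{eq:Y}
\QQ\big(Y+\mu Z_0(S)>\delta\ell\big)\le e^{-R\ell}\qquad\text{for all fixed }\delta,R>0 .
\end{equation}

\subsection*{Probability of late recurrence}

Fix $\delta\in(0,1/4)$, and tilt $\QQ$ by a further factor $e^{-\delta V}$. By \eqref{eq:mgf} and Chernoff's inequality, under the new law $V/\ell$ is concentrated around
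\[
\frac1\ell\sum_i\rho_iL_i(1+\delta)^{-\rho_i-1}\in\big[(1+\delta)^{-2},(1+\delta)^{-1}\big].
\]
Here we used that $L_2=0$ when $\rho\ge1$. The event $G=\{1-3\delta\le V/\ell\le1-\delta/2\}$ thus has probability tending to one under the new law. Therefore
\[
\QQ(G)\ge\QQ[e^{-\delta V};G]\ge\tfrac12\QQ[e^{-\delta V}]\ge e^{-\delta\ell-o(\ell)}.
\]
On $G\cap\{Y\le\ell\}$, the bounds \eqref{eq:regrow} imply $E_n$. By Lemmas~\ref{lem:omega} and~\ref{lem:regrow} and by \eqref{eq:Y}, $\QQ(G\setminus E_n)=O(e^{-\ell})$. Proposition~\ref{prop:transfer} now gives
\[
e^{(1-4\delta)\ell-o(\ell)}\le\PP(E_n)/H_0\le e^{(1+\delta)\ell}+O(\varepsilon_n).
\]
Since $\delta$ is arbitrary,
\begin{equation}\label{eq:PE}
\PP(E_n)/H_0=e^{\ell+o(\ell)}.
\end{equation}

\subsection*{Probability of cure}

For $y>0$, the last assertion of Proposition~\ref{prop:transfer} gives
\[
\PP(\gamma_n=\infty)/H_0\le e^{(1+y)\delta\ell}\,\QQ[e^{-yV}]+O(\varepsilon_n).
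\]
We use \eqref{eq:mgf}, let $\delta\to0$, and then let $y\to\infty$. This yields the upper bound $e^{-L+o(\ell)}$.

For the lower bound, Jensen's inequality shows that the conditional probability of $Y=0$ given the history up to time $S$ is at least $\exp(-\mu Z_0(S)/|\lambda_0|)$. Hence
\begin{align*}
\PP(\gamma_n=\infty)/H_0&\ge\QQ(V=0,Y=0)-O(\varepsilon_n)\\
&\ge e^{-\delta\ell/|\lambda_0|}\big(\QQ(V=0)-\QQ(\mu Z_0(S)>\delta\ell)\big)-O(\varepsilon_n).
\end{align*}
Proposition~\ref{prop:poisson}(a) gives $\QQ(V=0)=e^{-L+o(\ell)}$. Using \eqref{eq:Y} and letting $\delta\to0$, we obtain $\PP(\gamma_n=\infty)/H_0=e^{-L+o(\ell)}$. Together with \eqref{eq:PE}, this proves the first assertion, since $\ell+L=2L_1+(1+\rho)L_2$.

\subsection*{Composition at recurrence}

Call a sequence of events \emph{negligible} if its $\QQ$-probability is at most $e^{-c\ell}$ for some $c>0$. By \eqref{eq:PE} and Proposition~\ref{prop:transfer} with $\delta<c$, such events have vanishing probability under $\PP(\cdot\mid E_n)$.

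Fix a small $\delta>0$ and $x_0\ge0$. Apply Proposition~\ref{prop:poisson}(a) to small multiples of $1_{(x_0,\infty)}$ and of $x$. Chernoff's inequality shows that the events
\[
\big|\Xi_i((x_0,\infty))-L_i\Gam_i((x_0,\infty))\big|>\delta\ell
\qquad\text{and}\qquad
\Big|\sum_{x\in\Xi_i}x-\rho_iL_i\Big|>\delta\ell
\]
are negligible. So is $\{Y>\delta\ell\}$, by \eqref{eq:Y}. Next take $f_i(x)=(x/2)1_{\{x>R\}}$ with $R$ large enough that $\log\QQ[e^{\langle\Xi,f\rangle}]\le\delta\ell/4$. It follows that the existence of a point above $\delta\ell$ is negligible.

Outside these events, $Z_1(S)$ is of order $\ell/h$ and $Y/Z_1(S)=O(h)$. The event $\Omega_n^c$ and the exceptional event of Lemma~\ref{lem:regrow} are then negligible as well. That lemma carries the shares at time $S$ over to time $\gamma_n$, and shows that families founded after $S$ have total share $o(1)$. Since $\delta$ is arbitrary, this proves the assertions about $Z_\beta(\gamma_n)$ and the largest family.

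For the counts, we have $J_n\le\Xi_1((0,\infty))$ and $I_n\le\Xi_2((0,\infty))+Y$. To obtain lower bounds, fix $x_0>0$ and consider the at most $C\ell$ families with more than $x_0/h$ cells at time $S$. As long as $Z_1\le n$ and $Z_0\le ne^{\lambda_0S}+M$, each resistant cell has birth rate at least $d_1+c$. On $\Omega_n$, these families therefore dominate independent supercritical birth--death processes until time $\gamma_n$. Each of those processes dies out with probability at most $e^{-cx_0/h}$. The probability that more than $\delta\ell$ of them die out is at most $2^{C\ell}e^{-c\delta\ell x_0/h}$, so this event is negligible. Letting $x_0$ and $\delta$ tend to zero completes the proof. \qed

\section{Proof of Theorem \ref{thm:switch}}\label{pf:switch}

By passing to subsequences, we may assume the hypotheses of Theorem~\ref{thm:few} or of Theorem~\ref{thm:many}. Their proofs show that $\log(\PP(E_n)/H_0)$ and $\log(\PP(\gamma_n=\infty)/H_0)$ are $O(\ell+\log n)=o(N)$. Since $n\mu=o(N)$, the first assertion follows from \eqref{eq:H0}.

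Either theorem shows that $Z_\beta(\gamma_n)/n$ tends to $1$ if $L_2/L_1\to0$, and to $0$ if $L_2/L_1\to\infty$. For $\rho\ge1$ we have $L_2=0$, which proves (a).

Suppose that $\rho<1$. Then $L_1=c_1N/\theta$ and $L_2=c_2n\mu\theta^{-\rho}$ with constants $c_1,c_2>0$, so $L_2/L_1$ is of order $(\theta/n^\sigma)^{1-\rho}$. By \eqref{eq:ell}, $w_n=w(\theta)$, where
\[
w(x)=x^{-1}\max\{1,\ c_1N/x+\rho c_2n\mu x^{-\rho}\}.
\]
As a function of $\log x$, $\log w(x)$ has slopes in $[-2,-1]$. Moreover, $w(n^\sigma)$ is of order
\[
n^{\max\{\beta-\sigma,0\}-\sigma}=ne^{-\lambda_1t_n^*}.
\]
Thus $\theta/n^\sigma$ tends to $0$ if $t_n-t_n^*\to-\infty$, and to $\infty$ if $t_n-t_n^*\to+\infty$. This proves (b).

Finally, \eqref{eq:AB} shows that $A_n+B_n$ tends to $\infty$ if $t_n-t_n^\dagger\to-\infty$, and to $0$ if $t_n-t_n^\dagger\to+\infty$. For $\rho\ge1$, this uses $(1-\alpha)/\rho<\beta$. In the first case, Theorem~\ref{thm:many} gives $J_n+I_n\to\infty$. In the second, the terms with $j+i\ge2$ contribute $o(W_n)$ in Theorem~\ref{thm:few}. This proves (c). \qed

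\section{Proof of Proposition \ref{prop:fail}}\label{pf:fail}

Let $\mathcal E$ be the event that all cells eventually die. Under $\PP^\circ$, cure implies $\mathcal E$ almost surely. Let $\PP^*=\PP^\circ(\cdot\mid\mathcal E)$. The extinction probability is a product over cells, so this Doob transform is again a branching process.

Let $q_*(u)$ be the extinction probability under $\PP^\circ$ of a resistant family founded at time $u$. Since $b$ is non-decreasing, $d_1/r_1\le q_*(u)\le d_1/b(u)$. Under $\PP^*$, resistant cells have birth rate $bq_*\le d_1$ and death rate $d_1/q_*\in[b(0),r_1]$, so they are uniformly subcritical. The mutation rate is at most $\mu$. The sensitive rates change by factors $1+O(\mu)$, because a sensitive lineage produces no mutation with probability at least $1-\mu/|\lambda_0|$.

Put $\bar Z_0(u)=Z_0(u)-ne^{\lambda_0u}$. The first and second moment equations give
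\begin{equation}\label{eq:mom}
\EE^*Z_1(u)^2\le CN^2e^{-cu},\qquad
\EE^*\bar Z_0(u)^2\le C\big(n+(n\mu)^2\big)e^{-cu},
\end{equation}
and $n+(n\mu)^2=o(N^2)$. Under $\PP^*$, the total number of resistant births and mutations has mean $O(N)$, so $\sup Z_1=O_P(N)$. The martingale argument of Lemma~\ref{lem:omega} gives $\sup|\bar Z_0|=o_P(n)$. Since death rates are bounded, $\inf_{u\le1}Z_1(u)\ge cN$ with probability tending to one. Also with probability tending to one, $\gamma_n=\infty$ and, for all $u$,
\[
a(u):=\frac{\Phi((Z_0(u)+Z_1(u))/K)}{b(u)}-1=-\frac{\lambda_1\,(Z_1(u)+\bar Z_0(u))}{Kb(u)} .
\]
In particular $\sup|a|=o_P(1)$. By \eqref{eq:mom}, $\int Z_1|a|=O_P(N^2/n)$, and hence $\int Z_1a^2=o_P(N^2/n)$.

On $\mathcal E$, the log-likelihood ratio of $\PP$ with respect to $\PP^\circ$ is
\[
\sum_{\text{resistant birth times }u}\log(1+a(u-))-\int_0^\infty bZ_1a\,du .
\]
Under $\PP^*$, the sum has compensator $\int bq_*Z_1\log(1+a)\,du$. Stop when $|a|$ first exceeds $1/2$, which happens with vanishing probability. The resulting martingale has bracket $o_P(N^2/n)$. Since $N^2/n\to\infty$, the martingale itself is $o_P(N^2/n)$. The log-likelihood ratio therefore equals
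\[
\frac{\lambda_1}{K}\int_0^\infty(1-q_*)\,Z_1(Z_1+\bar Z_0)\,du+o_P(N^2/n).
\]
The term containing $\bar Z_0$ is $o_P(N^2/n)$, by \eqref{eq:mom} and the Cauchy--Schwarz inequality. The remaining integral term is at least $cN^2/n$ with probability tending to one, because $1-q_*\ge1-d_1/b(0)>0$. We conclude that
\[
\PP(\gamma_n=\infty)\ge\tfrac12e^{cN^2/n}\,\PP^\circ(\mathcal E)\ge\tfrac12e^{cN^2/n}\,\PP^\circ(\gamma_n=\infty),
\]
which proves the proposition after decreasing $c$. \qed

\end{document}
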